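\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\ends}{end}
\DeclareMathOperator{\dep}{dep}
\allowdisplaybreaks

\title{The Exact Worst-Case Price of Local Information Exchange\\ in Robust Control of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies that rely on local information exchange are easier to deploy than centralized ones, but little is known about how much they lose under hard constraints. We determine the worst-case loss for every physical network and every communication structure in which agents hear from their physical neighbors. The agents have linear dynamics, compact convex constraints, convex costs and decoupled uncertainty sets. They exchange messages at every stage and minimize the sum of their worst-case costs. We show that they can satisfy all constraints and match the best centralized policy, linear or not, that withstands an extra disturbance equal to a fraction $\sigma$ of the range of the coupling terms. Here $\sigma$ is the value of a linear program that depends only on the two graphs, and for no pair of graphs can it be reduced. The guarantee is independent of the horizon and requires neither stability nor spatial decay. The policy is assembled from independent local problems. If messages travel $r$ hops per stage, then $\sigma=1/(r+1)$ on long serial networks and $\sigma=O(1/r)$ on planar ones. Against affine centralized policies, the exact fraction is $1/(r+1)$ on every connected network of diameter above $r$. On bounded-degree expanders, however, there are three-stage problems with agents of bounded dimension that are centrally feasible with a constant margin, and in which some agent must hear from a constant fraction of the network. Among classes of bounded degree, the price vanishes uniformly as $r$ grows exactly for those with Yu's property~A.
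\end{abstract}
\textbf{Keywords:} robust optimization; network control; decentralized policy design; price of locality; low-diameter decompositions; property A.

\section{Introduction}

Power grids, building districts and supply chains consist of many agents that influence one another physically and must respect operating limits under uncertainty. A centralized policy performs best, but it requires all models and all measurements to be brought together. A designer who wants to avoid this must decide who communicates with whom, and therefore needs to know how much is lost under a given communication structure.

Much of the literature concerns the tractability of the design. Decentralized decision problems are NP-hard in general \cite{TA}. They become convex under partially nested \cite{HC} or quadratically invariant \cite{RL,FK} information. These results help to find a good policy within a structure, but they do not compare it with the centralized optimum.

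For constrained systems, a common approach lets each agent, or each group of agents, regard the states of its neighbors as bounded disturbances \cite{LB,DGSL,DHC}. Darivianakis, Georghiou, Shafiee and Lygeros \cite{DGSL}, whose work is our starting point, optimize these bounds, called state forecast sets, together with the policies. They prove that their design is a conservative approximation of the partially nested design, which is in turn a conservative approximation of the centralized one. They observe a small gap to the centralized design in an energy management problem solved with affine policies. They give no bound on this gap.

Quantitative guarantees are available for the unconstrained linear-quadratic regulator. Shin et al.\ \cite{Shin} show that the loss decays exponentially in the communication radius, assuming uniform stabilizability and detectability and subexponential growth of the graph. They leave constrained problems open. Zhou and Matias \cite{ZM} obtain joint bounds on radius and memory under similar assumptions. Within system level synthesis, Anderson et al.\ \cite{SLS} outline a bound that presupposes spatial decay, and Li and Amo Alonso \cite{LA} give rank conditions under which localized predictive control loses nothing in the absence of noise. To our knowledge, no earlier result gives a sharp comparison between local and general centralized policies under persistent disturbances and hard constraints.

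Our proofs draw on ideas from several areas. Averaging local solutions over low-diameter decompositions is a known way to solve certain static convex programs \cite{KMW,DN}. Feeding a model mismatch back as an internal disturbance underlies robust system level synthesis \cite{SLS} and its nonlinear version \cite{Ho}. Good decompositions are tied to Yu's property~A \cite{Yu,Elek,RWZ}, which has been studied through linear programming in \cite{BN}. The closest antecedent of our converse results is due to Hutchcroft, Rospuskova and Tamuz \cite{HRT}. They relate the efficiency of local play in a coordination game to amenability of the graph, up to a square root in the error and a factor two in the radius.

The contributions of this paper are as follows. All of them concern the convex model of Section~\ref{sec:model}, with decoupled uncertainty sets and a sum of worst-case costs.
\begin{itemize}
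\item[$\diamond$] We construct local policies that satisfy all constraints and cost no more than the best centralized policy with robustness margin $\sigma$ (Theorem~\ref{thm:upper}). The number $\sigma$ is the value of a linear program on the physical and communication graphs. It does not depend on the horizon, the dimensions or the system matrices. Overlapping clusters of agents solve independent problems, in which they \emph{choose} the states of their outside neighbors instead of guarding against them.

\item[$\diamond$] We prove that $\sigma$ is the smallest such margin for every pair of graphs, even if messages are unrestricted and the local policy is designed centrally (Theorem~\ref{thm:lower}). When the centralized policy is affine, we find the exact margin as well. It is the reciprocal of the shortest distance from an agent to another one that it does not hear (Theorem~\ref{thm:affine}).

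\item[$\diamond$] We show that on bounded-degree expanders, agents of bounded dimension may need to hear from a constant fraction of the network within one stage (Theorem~\ref{thm:small}). This identifies the bounded-degree classes on which local exchange approaches centralized performance as those with property~A (Corollary~\ref{cor:A}).
\end{itemize}

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:main} presents the design and establishes its exact price. Section~\ref{sec:restricted} treats affine policies and agents of bounded size, and Section~\ref{sec:example} works through an example. The proofs are collected in Appendix~\ref{app:proofs}.

\textbf{Notation:} We write $\mc M=\{1,\dots,M\}$, $\mc T=\{1,\dots,T\}$ and $[q]=\{1,\dots,q\}$. Boldface denotes concatenation: $\bm v_i$ is the trajectory of agent $i$, and $\bm v_C^t$ is the history of the agents in $C$ up to stage $t$. Sums and differences of sets are taken elementwise. We set $\tv{v}=\frac12\|v\|_1$. The value of a minimization problem is its infimum, which is $+\infty$ if the problem is infeasible.

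\section{Problem formulation}\label{sec:model}

The \emph{physical network} is a directed graph on $\mc M$ with no loops and at least one arc. An arc $(j,i)$ means that the state of agent $j$ enters the dynamics of agent $i$, and we then write $j\in\mc N_i$. Distances $d(i,j)$, degrees, subgraphs and terms such as ``tree'' refer to the underlying undirected graph.

\subsection{Dynamics, constraints and costs}

Starting from a known state $x_{i,1}$, agent $i$ evolves as
\begin{equation}\label{eq:dyn}
x_{i,t+1}=A_{i,t}x_{i,t}+\sum_{j\in\mc N_i}B_{ij,t}x_{j,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t\in\mc T .
\end{equation}
Its uncertainty $\bm\xi_i$ lies in a set $\Xi_i$, and the joint uncertainty ranges over $\prod_i\Xi_i$. The agent must satisfy $(\bm x_i,\bm u_i)\in\mc O_i$ and incurs the cost $J_i(\bm x_i,\bm u_i)$. The sets $\Xi_i$ and $\mc O_i$ are nonempty, compact and convex, and $J_i$ is real-valued and convex. All three may couple different stages. We call these data an \emph{instance}. It is \emph{polyhedral} if the sets are polytopes and the costs are piecewise linear.

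This is the model of \cite{DGSL}, except that we allow general convex data, require $\mc O_i$ to be bounded, and impose no rank conditions. In place of the rank conditions, each agent observes its own past uncertainty directly.

\subsection{Designing policies with a prescribed information exchange}

A \emph{communication structure} is a family $\mc I=(\mc I_i)_{i\in\mc M}$ with $\mc N_i\cup\{i\}\subseteq\mc I_i\subseteq\mc M$. The set $\mc I_i$ lists the agents that $i$ hears within one stage.

An \emph{$\mc I$-policy} operates as follows. At stage $t$, each agent $i$ forms a message from its own states $\bm x_i^t$, its past uncertainties $\bm\xi_i^{t-1}$ and the messages it received at earlier stages. It then receives the current messages of the agents in $\mc I_i$ and chooses $u_{i,t}$. Messages and inputs may be arbitrary functions of the available information. The policy is feasible if all constraints hold for every realization of the uncertainty. We define
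\begin{equation}\label{eq:local}
V_{\mc I}=\inf\Big\{\sum_{i\in\mc M}\sup_{\bm\xi_{\mc M}}J_i(\bm x_i,\bm u_i)\;:\;\text{feasible $\mc I$-policies}\Big\}.
\end{equation}

Forecast-set policies use the structure $\mc I_i=\mc N_i\cup\{i\}$. In the partially nested structure, $\mc I_i$ consists of $i$ and all agents with a directed path to $i$. For an integer $r\ge1$, the \emph{$r$-hop structure} is $\mc I_i^r=\{k:d(i,k)\le r\}$. It can be realized on the physical links alone, used in both directions, with $r$ rounds of forwarding per stage.

\subsection{Designing centralized policies with a robustness margin}

A problem can be centrally feasible and have no feasible local policy. Any general comparison must therefore ask the centralized policy for some slack, which we measure in units of the coupling. Let $\mc X_{j,t}$ be the projection of $\mc O_j$ onto $x_{j,t}$, and define the \emph{coupling range}
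\[
\mc K_{i,t}=\sum_{j\in\mc N_i}B_{ij,t}\,(\mc X_{j,t}-\mc X_{j,t}).
\]
For a \emph{margin} $\delta\ge0$, we add a disturbance $\eta_{i,t}\in\delta\mc K_{i,t}$ to the dynamics:
\begin{equation}\label{eq:pert}
x_{i,t+1}=A_{i,t}x_{i,t}+\sum_{j\in\mc N_i}B_{ij,t}x_{j,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t}+\eta_{i,t}.
\end{equation}
Write $\omega_{i,t}=(\xi_{i,t},\eta_{i,t})$. The trajectory $\bm\omega_i$ ranges over $\Omega_i(\delta)=\Xi_i\times\prod_t\delta\mc K_{i,t}$, and we set $\Omega_C(\delta)=\prod_{i\in C}\Omega_i(\delta)$. The centralized problem with margin $\delta$ is
\begin{equation}\label{eq:central}
\begin{array}{l}
\text{minimize}\quad\displaystyle\sum_{i\in\mc M}\ \sup_{\bm\omega_{\mc M}\in\Omega_{\mc M}(\delta)}J_i(\bm x_i,\bm u_i)\\[3ex]
\left.\begin{array}{@{}ll}
\text{subject to}&u_{i,t}=\Pi_{i,t}(\bm\omega_{\mc M}^{t-1})\\
&\eqref{eq:pert}\text{ and }(\bm x_i,\bm u_i)\in\mc O_i
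\end{array}\right\}\quad\forall\bm\omega_{\mc M}\in\Omega_{\mc M}(\delta),\ \forall i\in\mc M,\ \forall t\in\mc T,
\end{array}
\end{equation}
where the maps $\Pi_{i,t}$ are arbitrary. We denote its value by $V(\delta)$. The function $V$ is nondecreasing, and $V(0)$ is the usual centralized optimum.

We call the smallest $\delta$ such that $V_{\mc I}\le V(\delta)$ for all instances on a given physical network the \emph{price} of $\mc I$ on that network.

\section{Designing policies from overlapping clusters}\label{sec:main}

A \emph{cluster} is a nonempty set $C\subseteq\mc M$ whose members all hear one another, that is, $C\subseteq\mc I_i$ for every $i\in C$. A \emph{fractional clustering} assigns weights $\lambda_C\ge0$ to the clusters so that $\sum_{C\ni i}\lambda_C=1$ for every agent $i$. It separates two agents to the extent
\[
c_{ij}(\lambda)=\sum_{C\ni i,\ C\not\ni j}\lambda_C=1-\sum_{C\ni i,j}\lambda_C=c_{ji}(\lambda).
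\]
For example, a random partition into clusters gives a fractional clustering, with $\lambda_C$ the probability that $C$ is a part. Then $c_{ij}(\lambda)$ is the probability that $i$ and $j$ lie in different parts. The price will turn out to be the value of the linear program
\begin{equation}\label{eq:sigma}
\sigma(\mc I)=\min_{\lambda}\ \max_{i\in\mc M,\ j\in\mc N_i}c_{ij}(\lambda)\in[0,1].
\end{equation}
Sums over clusters below include only those of positive weight.

Let $\partial C=(\bigcup_{i\in C}\mc N_i)\setminus C$. In the design phase, each cluster of positive weight solves
\begin{equation}\label{eq:cluster}
\begin{array}{l}
\text{minimize}\quad\displaystyle\sum_{i\in C}\ \sup_{\bm\omega_C\in\Omega_C(\delta)}J_i(\bm x_i,\bm u_i)\\[3ex]
\left.\begin{array}{@{}lll}
\text{subject to}&u_{i,t}=\Pi_{i,t}(\bm\omega_C^{t-1})&\forall i\in C\\
&x_{j,t}=\chi_{j,t}(\bm\omega_C^{t-1})\in\mc X_{j,t}&\forall j\in\partial C\\
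&\eqref{eq:pert}\text{ and }(\bm x_i,\bm u_i)\in\mc O_i&\forall i\in C
\end{array}\right\}\quad\forall\bm\omega_C\in\Omega_C(\delta),\ \forall t\in\mc T,
\end{array}
\end{equation}
over the maps $\Pi_{i,t}$ and $\chi_{j,t}$. We denote the value by $V_C(\delta)$. In contrast to a forecast-set design, the states of the outside neighbors are decisions of the cluster. A feasible solution determines inputs $u^C_{i,t}$ for $i\in C$ and states $x^C_{j,t}$ for $j\in C\cup\partial C$, all as functions of $\bm\omega_C^{t-1}$.

The outside neighbors will not behave as the cluster has planned. The signal $\eta$, which is absent from the true system \eqref{eq:dyn}, is used to record the discrepancy. At stage $t$, agent $i$ sends $x_{i,t}$ and, if $t>1$, the pair $\omega_{i,t-1}$. It then knows $\bm\omega_C^{t-1}$ for every cluster $C\ni i$ and computes
\begin{equation}\label{eq:policy}
u_{i,t}=\sum_{C\ni i}\lambda_C\,u^C_{i,t},\qquad
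\eta_{i,t}=\sum_{j\in\mc N_i}B_{ij,t}\Big(x_{j,t}-\sum_{C\ni i}\lambda_C\,x^C_{j,t}\Big).
\end{equation}
Adjacent agents share most of their clusters, and the contributions of the shared clusters to $\eta_{i,t}$ cancel. The remainder is a disturbance that every cluster has planned for, so the discrepancy does not accumulate over time.

\begin{theorem}\label{thm:upper}
Consider any instance and any communication structure $\mc I$. Let $\lambda$ be a fractional clustering with $c_{ij}(\lambda)\le\delta$ on every arc. For any feasible solutions of the problems \eqref{eq:cluster}, the rule \eqref{eq:policy} is a feasible $\mc I$-policy whose cost is at most the $\lambda$-weighted sum of their objective values. Moreover,
\begin{equation}\label{eq:chain}
\sum_C\lambda_CV_C(0)\ \le\ V(0)\ \le\ V_{\mc I}\ \le\ \sum_C\lambda_CV_C(\delta)\ \le\ V(\delta).
\end{equation}
In particular, $V_{\mc I}\le V(\sigma(\mc I))$. If $\rho>0$, $\rho\ge\sigma(\mc I)$ and $V(\rho)<\infty$, then
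\begin{equation}\label{eq:gap}
V_{\mc I}-V(0)\ \le\ \frac{\sigma(\mc I)}{\rho}\,\big(V(\rho)-V(0)\big).
\end{equation}
\end{theorem}

The rule \eqref{eq:policy} has a very special form, and the clusters design their parts without any coordination. Nevertheless, no other policy has a better worst-case guarantee.

\begin{theorem}\label{thm:lower}
On every physical network, the price of every communication structure $\mc I$ equals $\sigma(\mc I)$. More precisely:
\begin{itemize}
\item[(a)] For every $0\le\delta<\sigma(\mc I)$, there is a polyhedral instance with $T=3$ such that $V(\delta)=0$ and $V_{\mc I}=\infty$.
\item[(b)] For every $\varepsilon>0$, there is a polyhedral instance with $T=3$ such that $0\le V(\rho)\le\rho$ for all $\rho\in[0,1]$ and $V_{\mc I}\ge\sigma(\mc I)-\varepsilon$. Hence the factor in \eqref{eq:gap} cannot be reduced when $\rho\le1$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} reduce the worst-case comparison of communication structures to a question about graphs. The next corollary answers it for common topologies. We write $\sigma_r=\sigma(\mc I^r)$.

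\begin{corollary}\label{cor:values}
\begin{itemize}
\item[(a)] On every connected network of diameter greater than $r$, we have $\sigma_r\ge1/(r+1)$, with equality for paths and rings.
\item[(b)] We have $\sigma_r\le2/(r+1)$ on trees and $\sigma_r\le n/(r+1)$ on $n$-dimensional rectangular grids.
\item[(c)] We have $\sigma_r=O(1/r)$ on planar networks and on networks that exclude any fixed minor, and $\sigma_r=O(\log M/r)$ on all networks.
\item[(d)] On a triangle-free network of maximum degree $\Delta$, we have $\sigma_1=1-1/\Delta$.
\item[(e)] On a network without directed cycles, both the structure $\mc I_i=\mc N_i\cup\{i\}$ and the partially nested structure have price $1$.
\end{itemize}
\end{corollary}

Parts (b) and (c) include networks of exponential growth and of unbounded degree. By part (e), the extra links of the partially nested structure bring no worst-case benefit on an acyclic network. By part (a), merely using the links of a serial network in both directions lowers the price to at most $1/2$.

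\begin{remark}[Computation and privacy]
The weights $\lambda$ depend only on the graphs. Problem~\eqref{eq:cluster} involves only the data of the agents in $C$ and the sets $\mc X_{j,t}$ of their neighbors. It is a multistage robust problem and may be expensive, but its size depends on the cluster and not on $M$. The two sums in \eqref{eq:chain} thus bracket the centralized optimum by local computations. If affine maps are used in both \eqref{eq:central} and \eqref{eq:cluster}, the last two inequalities in \eqref{eq:chain} hold with the same proof. An agent reveals its model and its uncertainty to the members of its clusters, which is more than a forecast set reveals.
\end{remark}

\begin{remark}[Scaling the uncertainty]
Suppose that $\Xi_i=\prod_t\Xi_{i,t}$ and that $\rho\mc K_{i,t}\subseteq E_{i,t}\Xi_{i,t}$ for all $i,t$ and some $\rho>0$. Then $E_{i,t}\Xi_{i,t}+\sigma(\mc I)\mc K_{i,t}\subseteq(1+\sigma(\mc I)/\rho)E_{i,t}\Xi_{i,t}$. Hence $V_{\mc I}$ is at most the ordinary centralized optimum with all uncertainty sets scaled by $1+\sigma(\mc I)/\rho$.
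\end{remark}

\section{Affine policies and agents of bounded size}\label{sec:restricted}

In practice, and in the experiments of \cite{DGSL}, the centralized problem is solved over affine policies. Let $V^{\mathrm{aff}}(\delta)$ be the value of Problem~\eqref{eq:central} under this restriction. Against this benchmark, the topology matters only through
\[
\ell(\mc I)=\min\{d(i,k):i\in\mc M,\ k\notin\mc I_i\}.
\]

\begin{theorem}\label{thm:affine}
Suppose that $\ell=\ell(\mc I)$ is finite. The price of $\mc I$ against affine centralized policies is $1/\ell$, in the following sense. Every instance satisfies $V_{\mc I}\le V^{\mathrm{aff}}(1/\ell)$, and $\mc I$-policies with affine messages and inputs suffice for this bound. For every $0\le\delta<1/\ell$, there is a polyhedral instance with $T=3$, $V^{\mathrm{aff}}(\delta)=0$ and $V_{\mc I}=\infty$.
\end{theorem}

For the $r$-hop structure on a connected network of diameter greater than $r$, this price is $1/(r+1)$. The local policy is obtained from the centralized one by fading out distant disturbances. Unlike in Theorem~\ref{thm:upper}, its design is therefore centralized.

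The instances behind Theorem~\ref{thm:lower} have a dimension that is exponential in $M$. One might hope that small agents behave as in Theorem~\ref{thm:affine}, or that a few well-placed long-range links would help them. The next theorem rules out both possibilities. Call a nonempty graph $H$ \emph{$(N,\varepsilon)$-expanding} if at least $\varepsilon|S|$ edges of $H$ leave each set $S$ of at most $N$ of its vertices.

\begin{theorem}\label{thm:small}
For every integer $\Delta\ge1$ and every $\varepsilon\in(0,1]$, there are $n\in\mb N$ and $\delta,\gamma>0$ with the following property. Suppose that a physical network has maximum degree at most $\Delta$ and contains an $(N,\varepsilon)$-expanding subgraph. Then it carries a polyhedral instance with $T=3$, in which every $x_{i,t}$, $u_{i,t}$ and $\xi_{i,t}$ has dimension at most $n$, such that
\[
V(\delta)=0,\qquad\text{while}\qquad V_{\mc I}=\infty\quad\text{for every $\mc I$ with }\max_i|\mc I_i|\le\gamma N .
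\]
\end{theorem}

On a family of bounded-degree expanders we may take $N=M/2$. However the links are chosen, some agent must then hear from more than $\gamma M/2$ agents. Expansion at arbitrarily large scales is also the only obstruction to local control.

\begin{corollary}\label{cor:A}
For a class $\mc G$ of physical networks of uniformly bounded degree, the following are equivalent.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $N$ such that no member of $\mc G$ has an $(N,\varepsilon)$-expanding subgraph.
\item[(ii)] For every $\delta>0$ there is $r$ such that $V_{\mc I^r}\le V(\delta)$ for all instances on all members of $\mc G$.
\item[(iii)] For all $\delta>0$ and $n$ there is $N$ with the following property. Every instance on a member of $\mc G$ with $T=3$, local dimensions at most $n$ and $V(\delta)<\infty$ has a feasible $\mc I$-policy for some $\mc I$ with $\max_i|\mc I_i|\le N$.
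\end{itemize}
\end{corollary}

Condition (i) is known as uniform local amenability, and it is equivalent to property~A of the disjoint union of the members of $\mc G$; see \cite{Elek}. Thus, if sparse communication of any kind suffices for small three-stage problems, then a fixed radius suffices for all horizons and all dimensions.

\section{Illustrative example}\label{sec:example}

Consider the serial network $1\to2\to\dots\to M$ with $M\ge r+2$. After the first stage, agent~$1$ learns a reference value $\xi\in[0,1]$. At the second stage every agent picks a set point $p_i\in[0,1]$, and agent~$1$ must pick $p_1=\xi$. At the third stage the difference $p_{i-1}-p_i$ becomes a state of agent $i\ge2$, and it must lie in $[-\tau,\tau]$ for a given $\tau\in(0,1]$.

The coupling range in this coordinate is $[-1,1]$, so the centralized policy $p_i=\xi$ has margin $\tau$. By Theorem~\ref{thm:upper} and Corollary~\ref{cor:values}, an $r$-hop policy is feasible once $r+1\ge1/\tau$. To see the construction at work, take as clusters the windows of $r+1$ consecutive agents, truncated at both ends of the network, each with weight $1/(r+1)$. A cluster that contains agent~$1$ sets all its set points to $\xi$. Any other cluster sets them, and that of its outside neighbor, to $1/2$. The rule \eqref{eq:policy} then gives
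\[
p_i=\frac12+\max\Big\{0,\,1-\frac{i-1}{r+1}\Big\}\Big(\xi-\frac12\Big).
\]
This policy is feasible exactly when $(r+1)\tau\ge1/2$. No $r$-hop policy does better. Agent $r+2$ cannot react to $\xi$, so its set point differs from $\xi$ by at least $1/2$ for $\xi=0$ or for $\xi=1$. The required radius is therefore of order $1/\tau$ even with scalar decisions. The logarithmic radii of the linear-quadratic theory do not carry over to problems that only have a robustness margin.

\appendix
\section{Proofs}\label{app:proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Fix feasible solutions of the cluster problems and a realization $\bm\xi_{\mc M}$. We show by induction on $t=1,\dots,T+1$ that, for all agents $i$,
\begin{equation}\label{eq:ind}
\eta_{i,t'}\in\delta\mc K_{i,t'}\quad\text{for all }t'<t,\qquad\text{and}\qquad x_{i,t}=\sum_{C\ni i}\lambda_C\,x^C_{i,t}.
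\end{equation}
This holds for $t=1$, because every cluster containing $i$ starts from the true state $x_{i,1}$.

Assume \eqref{eq:ind} at stage $t\le T$. The history $\bm\omega_{\mc M}^{t-1}$ is the beginning of an element of $\Omega_{\mc M}(\delta)$, obtained by taking the true $\bm\xi_{\mc M}$ and continuing $\eta$ by zeros. Hence the quantities in \eqref{eq:policy} are defined, and $x^C_{j,t}\in\mc X_{j,t}$ for all $j\in C\cup\partial C$. Agent $i$ can evaluate them, since $\mc I_i$ contains $\mc N_i$ and every cluster $C\ni i$. For $j\in\mc N_i$, applying \eqref{eq:ind} to $j$ gives
\[
x_{j,t}-\sum_{C\ni i}\lambda_Cx^C_{j,t}
=\sum_{C\ni j,\ C\not\ni i}\lambda_Cx^C_{j,t}-\sum_{C\ni i,\ C\not\ni j}\lambda_Cx^C_{j,t}
\ \in\ c_{ij}(\lambda)\,(\mc X_{j,t}-\mc X_{j,t}),
\]
because each of the two sums has total weight $c_{ij}(\lambda)$ and $\mc X_{j,t}$ is convex. The set $\mc X_{j,t}-\mc X_{j,t}$ is convex and contains the origin, and $c_{ij}(\lambda)\le\delta$. Thus $\eta_{i,t}\in\delta\mc K_{i,t}$.

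Next, average \eqref{eq:pert} over the clusters containing $i$:
\[
\sum_{C\ni i}\lambda_Cx^C_{i,t+1}
=A_{i,t}x_{i,t}+\sum_{j\in\mc N_i}B_{ij,t}\sum_{C\ni i}\lambda_Cx^C_{j,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t}+\eta_{i,t}.
\]
By the definition of $\eta_{i,t}$, this equals the right-hand side of \eqref{eq:dyn}, which is $x_{i,t+1}$. The induction is complete.

It follows that $(\bm x_i,\bm u_i)=\sum_{C\ni i}\lambda_C(\bm x_i^C,\bm u_i^C)$, where each cluster trajectory is evaluated at a point of $\Omega_C(\delta)$. By convexity, $(\bm x_i,\bm u_i)\in\mc O_i$ and
\[
J_i(\bm x_i,\bm u_i)\le\sum_{C\ni i}\lambda_C\sup_{\Omega_C(\delta)}J_i(\bm x_i^C,\bm u_i^C).
\]
Taking the supremum over $\bm\xi_{\mc M}$ and summing over $i$ proves the first assertion, and with it the third inequality in \eqref{eq:chain}. The second inequality holds because the inputs of an $\mc I$-policy are strictly causal functions of $\bm\xi_{\mc M}$.

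For the two outer inequalities, take a feasible solution of \eqref{eq:central} with any margin $\delta'\ge0$, and let $v_i$ be the worst-case cost of agent $i$. Given a cluster $C$, freeze $\bm\omega_k$ at an arbitrary point of $\Omega_k(\delta')$ for each $k\notin C$. The uncertainty set is a product, so the solution remains feasible for all $\bm\omega_C\in\Omega_C(\delta')$. Its inputs on $C$ and its states on $\partial C$ are strictly causal functions of $\bm\omega_C$, and they form a feasible solution of \eqref{eq:cluster}. Hence $V_C(\delta')\le\sum_{i\in C}v_i$, and so $\sum_C\lambda_CV_C(\delta')\le\sum_iv_i$. Now take $\delta'=0$ and $\delta'=\delta$.

It remains to prove \eqref{eq:gap}. Let $\theta=\sigma(\mc I)/\rho$. If $\theta=0$, the claim follows from \eqref{eq:chain}. Otherwise, let $\Pi^0$ and $\Pi^1$ be feasible in \eqref{eq:central} with margins $0$ and $\rho$. The policy $(1-\theta)\Pi^0(\bm\xi,0)+\theta\,\Pi^1(\bm\xi,\bm\eta/\theta)$ produces the same convex combination of the two closed-loop trajectories. It is therefore feasible with margin $\sigma(\mc I)$, and $V(\sigma(\mc I))\le(1-\theta)V(0)+\theta V(\rho)$.
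\end{proof}

\subsection*{Preliminaries for the lower bounds}

All lower bounds use one construction. An \emph{agreement problem} on the physical network consists of the following data:
\begin{itemize}
\item a nonempty finite set of \emph{labels} for each agent;
\item finitely many \emph{registers} $e$, each with a finite alphabet and a set of agents that \emph{hold} it;
\item for each agent $i$ and label $a_i$, a nonempty polytope $\mc P_i(a_i)$ of tuples $p_i=(p_{i,e})_e$, where $e$ runs over the registers held by $i$ and $p_{i,e}$ is a probability vector on the alphabet of $e$;
\item a tolerance $\tau\in[0,1]$.
\end{itemize}
The problem is \emph{solvable} if for every labeling $a=(a_i)_{i\in\mc M}$ there are probability vectors $p_e^*(a)$, one per register, such that the tuple held by each agent $i$ lies in $\mc P_i(a_i)$.

We turn these data into a polyhedral instance with $T=3$ and zero costs. The uncertainty $\xi_{i,1}$ ranges over the probability vectors on the labels of $i$, and $\xi_{i,2}=\xi_{i,3}=0$. We identify each label with the corresponding unit vector. The state has three parts and evolves as
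\[
x_{i,1}=0,\qquad x_{i,2}=(\xi_{i,1},0,0),\qquad x_{i,3}=(0,u_{i,2},0),\qquad x_{i,4}=(0,0,g_i).
\]
Write $p_i$ for the middle part of $x_{i,3}$. The vector $g_i$ has one block $g_{ij,e}=p_{j,e}-p_{i,e}$ for each $j\in\mc N_i$ and each register $e$ held by both $i$ and $j$. These dynamics have the form \eqref{eq:dyn}, with $B_{ij,1}=B_{ij,2}=0$.

Let $\mc P_i$ be the convex hull of $\bigcup_{a_i}\{a_i\}\times\mc P_i(a_i)$. The polytope $\mc O_i$ consists of the trajectories
\[
\bm x_i=\big(0,\,(y,0,0),\,(0,p,0),\,(0,0,g)\big),\qquad\bm u_i=(0,p,0),
\]
in which $(y,p)\in\mc P_i$ and every block of $g$ satisfies $\tv{g_{ij,e}}\le\tau$.

\begin{lemma}\label{lem:agree}
(a) If the agreement problem is solvable and $\delta\le\tau$, then Problem~\eqref{eq:central} has a feasible policy under which all blocks of the final state have $\mathrm{TV}$ norm at most $\delta$.

(b) Under a feasible $\mc I$-policy, the second-stage input $p_i(a)$ at the labeling $a$ depends only on $(a_k)_{k\in\mc I_i}$ and lies in $\mc P_i(a_i)$. Moreover, $\tv{p_{i,e}(a)-p_{j,e}(a)}\le\tau$ for any two adjacent holders $i,j$ of a register $e$.
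\end{lemma}

\begin{proof}
(a) Let every holder of $e$ choose $\sum_a\big(\prod_k\xi_{k,1}(a_k)\big)p_e^*(a)$. Then $(\xi_{i,1},u_{i,2})$ is a convex combination of points of $\mc P_i$. We have $\mc K_{i,1}=\mc K_{i,2}=\{0\}$, and all holders agree, so $x_{i,4}=\eta_{i,3}$. Each element of $\mc K_{i,3}$ has the form $(0,0,g)$, where the blocks of $g$ are differences of probability vectors. The blocks of $\eta_{i,3}$ therefore have norm at most $\delta$.

(b) The first-stage messages are constants, so the second-stage message of agent $k$ depends only on $a_k$. Since $a_i$ is an extreme point of the simplex, $(a_i,p)\in\mc P_i$ implies $p\in\mc P_i(a_i)$. The last claim is the constraint on $x_{i,4}$ or on $x_{j,4}$, depending on the direction of the arc.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let every agent have the label set $[q]$. There is one register, held by everybody, with alphabet $[q]^M$. Let $\mc P_i(a_i)$ consist of the distributions supported on $\{b\in[q]^M:b_i=a_i\}$. In words, each agent guesses the whole labeling and must get its own label right. The problem is solvable, with $p^*(a)$ the point mass at $a$.

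Consider a feasible $\mc I$-policy, and let $a$ be uniform on $[q]^M$. We claim that some fractional clustering $\lambda$ satisfies
\begin{equation}\label{eq:extract}
c_{ij}(\lambda)\le\mb E\,\tv{p_i(a)-p_j(a)}+2M/q\qquad\text{for all }i\ne j .
\end{equation}
Draw $b$ from $p_i(a)$, and let $\nu_i$ be the law of the set $S=\{k:b_k=a_k\}$ of correct guesses. The same map $(a,b)\mapsto S$ is used for all agents, so $\tv{\nu_i-\nu_j}\le\mb E\,\tv{p_i(a)-p_j(a)}$. Under $\nu_i$ we have $i\in S$ almost surely. If $k\notin\mc I_i$, then $a_k$ is independent of $b$ by Lemma~\ref{lem:agree}(b), so $k\in S$ has probability $1/q$. Put $\hat\nu_i(S)=\nu_i(S)$ if $S\subseteq\mc I_i$, and $\hat\nu_i(S)=0$ otherwise. This removes a mass of at most $M/q$.

For $S\subseteq\mc M$ and $\theta\in(0,1]$, let $C(S,\theta)=\{i:\hat\nu_i(S)\ge\theta\}$. Every member $i$ of this set satisfies $i\in S\subseteq\mc I_i$, so the set is empty or a cluster. Give each cluster $C$ the weight
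\[
\sum_S\int_0^1\mathbf 1\{C(S,\theta)=C\}\,d\theta .
\]
The clusters containing $i$ have total weight $\sum_S\hat\nu_i(S)\le1$. Adding the missing weight to the singleton $\{i\}$ yields a fractional clustering $\lambda$. For $i\ne j$,
\[
\sum_{C\ni i,j}\lambda_C=\sum_S\min\{\hat\nu_i(S),\hat\nu_j(S)\}\ \ge\ 1-\tv{\nu_i-\nu_j}-2M/q,
\]
which proves \eqref{eq:extract}.

(a) Take $\tau=\delta$ and $q$ with $\delta+2M/q<\sigma(\mc I)$. Lemma~\ref{lem:agree}(a) gives $V(\delta)=0$. By Lemma~\ref{lem:agree}(b) and \eqref{eq:extract}, a feasible $\mc I$-policy would give $c_{ij}(\lambda)<\sigma(\mc I)$ on every arc, contradicting \eqref{eq:sigma}. Together with Theorem~\ref{thm:upper}, this identifies the price.

(b) By the minimax theorem applied to \eqref{eq:sigma}, there is a probability vector $(w_{ij})$ on the arcs with $\sum w_{ij}c_{ij}(\lambda)\ge\sigma(\mc I)$ for all fractional clusterings $\lambda$. Take $\tau=1$ and $q\ge2M/\varepsilon$. Replace the zero costs by $J_i=\sum_{j\in\mc N_i}w_{ij}\tv{g_{ij}}$, where $g_{ij}$ is the block of $x_{i,4}$ that belongs to $j$. Lemma~\ref{lem:agree}(a) gives $0\le V(\rho)\le\rho$ for $\rho\le1$. A worst-case cost is at least the average over labelings. By \eqref{eq:extract}, every feasible $\mc I$-policy therefore costs at least
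\[
\sum w_{ij}\,\mb E\,\tv{p_i(a)-p_j(a)}\ge\sigma(\mc I)-\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:values}]
The clusters of $\mc I^r$ are the sets whose members are pairwise within distance $r$.

(a) We have $c_{ij}(\lambda)=\frac12\sum_C\lambda_C|\mathbf 1\{i\in C\}-\mathbf 1\{j\in C\}|$, so $c(\lambda)$ satisfies the triangle inequality. Two agents at distance $r+1$ share no cluster, so some edge on a shortest path between them has $c_{ij}(\lambda)\ge1/(r+1)$. On paths and rings this is attained by giving weight $1/(r+1)$ to each window of $r+1$ consecutive agents, truncated at the ends in the case of a path.

(b) In a rooted tree, let $h=\lfloor r/2\rfloor+1$ and delete every $h$-th level of edges, starting at a uniformly random offset. The components have diameter at most $2(h-1)\le r$, and each edge is deleted with probability $1/h\le2/(r+1)$. In a grid, use a uniformly shifted tiling by cubes with $h=\lfloor r/n\rfloor+1$ points per side. The parts have diameter at most $n(h-1)\le r$, and $1/h\le n/(r+1)$.

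(c) A graph excluding a fixed minor has a random partition whose parts have diameter at most $r$ in the graph metric and which cuts each edge with probability $O(1/r)$, with a constant that depends only on the minor \cite{KPR}. Every graph on $M$ vertices has such a partition with probability $O(\log M/r)$; see, e.g., \cite[Lemma~4]{DN}.

(d) The clusters are the singletons and the edges. Some edge at a vertex of degree $\Delta$ has weight at most $1/\Delta$. Conversely, all edges can be given weight $1/\Delta$, with the remaining weight on singletons.

(e) If $(j,i)$ is an arc, then $i\notin\mc I_j$ in both structures, so no cluster contains $i$ and $j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:affine}]
We use slowly varying cutoff functions, a device familiar from the theory of quasi-local operators \cite{SZ}. Write $\Omega=\Omega_{\mc M}(1/\ell)$, and take a feasible affine policy in \eqref{eq:central} with margin $1/\ell$. Its closed-loop states $X_{i,t}(\bm\omega)$ and inputs $U_{i,t}(\bm\omega)$ are affine and depend only on $\bm\omega^{t-1}$. Fix $\bar{\bm\omega}\in\Omega$. For $\bm\omega\in\Omega$, define $\bm\omega^{[i]}$ by
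\[
\bm\omega^{[i]}_k=\bar{\bm\omega}_k+\varphi_i(k)(\bm\omega_k-\bar{\bm\omega}_k),\qquad\varphi_i(k)=\max\{0,\,1-d(i,k)/\ell\}.
\]
Since $\Omega$ is a product of convex sets, $\bm\omega^{[i]}\in\Omega$. Also $\bm\omega^{[i]}_i=\bm\omega_i$, and $\varphi_i(k)=0$ for $k\notin\mc I_i$. With the same messages as in Section~\ref{sec:main}, agent $i$ can therefore compute
\[
u_{i,t}=U_{i,t}(\bm\omega^{[i]}),\qquad\eta_{i,t}=\sum_{j\in\mc N_i}B_{ij,t}\big(x_{j,t}-X_{j,t}(\bm\omega^{[i]})\big).
\]

We show by induction on $t$ that $\eta_{i,t'}\in\ell^{-1}\mc K_{i,t'}$ for $t'<t$ and that $x_{i,t}=X_{i,t}(\bm\omega^{[i]})$. The case $t=1$ is clear. Assume the claim at stage $t$, and extend the history to a point $\bm\omega\in\Omega$ as in the proof of Theorem~\ref{thm:upper}. For $j\in\mc N_i$ we have $|\varphi_j(k)-\varphi_i(k)|\le1/\ell$ for all $k$. Hence the points $\bm\omega^+$ and $\bm\omega^-$ given by
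\[
\bm\omega^\pm_k=\bar{\bm\omega}_k+\ell\max\{0,\pm(\varphi_j(k)-\varphi_i(k))\}\,(\bm\omega_k-\bar{\bm\omega}_k)
\]
lie in $\Omega$, and $\bm\omega^{[j]}-\bm\omega^{[i]}=(\bm\omega^+-\bm\omega^-)/\ell$. Because $X_{j,t}$ is affine,
\[
x_{j,t}-X_{j,t}(\bm\omega^{[i]})=\ell^{-1}\big(X_{j,t}(\bm\omega^+)-X_{j,t}(\bm\omega^-)\big)\in\ell^{-1}(\mc X_{j,t}-\mc X_{j,t}).
\]
Thus $\eta_{i,t}\in\ell^{-1}\mc K_{i,t}$. Evaluating \eqref{eq:pert} for agent $i$ at $\bm\omega^{[i]}$ and substituting $\eta_{i,t}$ gives $X_{i,t+1}(\bm\omega^{[i]})=x_{i,t+1}$, which completes the induction. The trajectory of agent $i$ is thus its centralized trajectory at the point $\bm\omega^{[i]}\in\Omega$. Feasibility and the cost bound follow.

For the converse, choose $i$ and $k\notin\mc I_i$ with $d(i,k)=\ell$. Let agent $k$ have the label set $[q]$, and let every other agent have a single label. All agents hold one register with alphabet $[q]$. Agent $k$ must choose the point mass at its label, the others are unconstrained, and $\tau=\delta$. The policy of Lemma~\ref{lem:agree}(a) is $u_{j,2}=\xi_{k,1}$ for all $j$, which is affine. Hence $V^{\mathrm{aff}}(\delta)=0$. Under a feasible $\mc I$-policy, $p_i$ does not depend on $a_k$, and it gives some label probability at most $1/q$. When $a_k$ is that label, Lemma~\ref{lem:agree}(b) yields $1-1/q\le\tv{p_i-p_k}\le\ell\delta$. This is false for large $q$.
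\end{proof}

\subsection*{Preliminaries for the proof of Theorem~\ref{thm:small}}

The instance is a load balancing problem. The labels activate jobs, and each job must be served by one of two nearby agents. Every labeling creates a load that can be balanced (Lemma~\ref{lem:global}). Yet no small group of agents can rule out that all jobs are active (Lemma~\ref{lem:localdist}).

Choose an integer $s\ge3$ with $(1-\varepsilon^2/(4\Delta^2))^s\le1/8$, and set
\[
m=(2\Delta)^s,\qquad\delta=\frac1{8s},\qquad\gamma=\frac1{8(\Delta+1)^s},\qquad\kappa=8\gamma N .
\]
Note that $8$ divides $m$. Choose a prime $q\ge m$ so large that $\theta=(16/q)^{m/8}$ satisfies $2\theta m^2\le1/3$. All these numbers except $\kappa$ depend only on $\Delta$ and $\varepsilon$. We may assume $\kappa\ge8$, since otherwise no structure satisfies $\max_i|\mc I_i|\le\gamma N$.

Let $H$ be the expanding subgraph, $\mc V$ its vertex set and $L$ its Laplacian. The matrix $W=2\Delta I-L$ is positive semidefinite, and it has nonnegative integer entries and row sums $2\Delta$. Let $F$ be the multigraph on $\mc V$ with $(W^s)_{vw}$ parallel edges between distinct vertices $v$ and $w$. The ends of an edge of $F$ are within distance $s$ in $H$.

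\begin{lemma}\label{lem:power}
All degrees in $F$ lie in $[7m/8,m]$, and every $S\subseteq\mc V$ with $|S|\le\kappa$ spans at most $m|S|/16$ edges of $F$.
\end{lemma}

\begin{proof}
This is the usual Cheeger argument. Let $f\in\mb R^{\mc V}$ be supported on at most $N$ vertices. Applying the expansion property to the level sets of $f^2$, and then the Cauchy--Schwarz inequality, gives
\[
\varepsilon\|f\|_2^2\le\sum_{vw\in E(H)}|f_v^2-f_w^2|\le(f^\top Lf)^{1/2}(2\Delta\|f\|_2^2)^{1/2}.
\]
Hence every principal submatrix of $W$ of order at most $N$ has its spectrum in $[0,\,2\Delta(1-\varepsilon^2/(4\Delta^2))]$. If $|S|\le\kappa$, then at most $(\Delta+1)^s|S|\le N$ vertices are within distance $s$ of $S$ in $H$, and $\mathbf 1_S^\top W^s\mathbf 1_S$ can be computed in the principal submatrix on these vertices. Therefore $\mathbf 1_S^\top W^s\mathbf 1_S\le m|S|/8$. This quantity is at least twice the number of edges spanned by $S$. The degree of $v$ is $m-(W^s)_{vv}$, so the degree bound is the case $S=\{v\}$.
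\end{proof}

The labels of $v\in\mc V$ are the polynomials over $\mb F_q$ of degree less than $m/4$. Each vertex assigns distinct points of $\mb F_q$ to its edges in $F$, and we write $a_v(e)$ for the value of its label at the point assigned to $e$. Orient the edges of $F$ arbitrarily. Given $b\in\mb F_q^{E(F)}$, call an edge $e=(v,w)$ \emph{active} if $a_v(e)-a_w(e)=b_e$.

\begin{lemma}\label{lem:global}
There is a vector $b$ such that, for every labeling, each active edge can be assigned to one of its ends with no vertex receiving more than $3m/8$ edges.
\end{lemma}

\begin{proof}
Choose $b$ uniformly at random. For a nonempty set $U$ that is connected in $F$, let $\mc B_U$ be the event that some labeling activates at least $3m|U|/8$ edges inside $U$. There are $q^{m|U|/4}$ labelings of $U$ and at most $2^{m|U|/2}$ sets of edges inside $U$, so
\[
\mb P(\mc B_U)\le q^{m|U|/4}\,2^{m|U|/2}\,q^{-3m|U|/8}=\theta^{|U|}.
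\]
The event $\mc B_U$ is independent of the family of all $\mc B_{U'}$ with $U'\cap U=\emptyset$. A given vertex $v$ lies in at most $m^{2h}$ connected sets of size $h$, since each is traced out by a walk of length $2(h-1)$ from $v$. With $\pi_U=(2\theta)^{|U|}$, we obtain $\sum_{U\ni v}\pi_U\le\sum_{h\ge1}3^{-h}=1/2$. Consequently,
\[
\pi_U\prod_{U'\cap U\ne\emptyset}(1-\pi_{U'})\ \ge\ \pi_U\prod_{v\in U}\Big(1-\sum_{U'\ni v}\pi_{U'}\Big)\ \ge\ \pi_U2^{-|U|}\ \ge\ \mb P(\mc B_U).
\]
This is the hypothesis of the general Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}, so some $b$ avoids all the events $\mc B_U$. For this $b$ and any labeling, summing over components shows that every vertex set $U$ spans at most $3m|U|/8$ active edges. Hall's theorem, applied with $3m/8$ copies of each vertex, gives the assignment.
\end{proof}

Fix such a vector $b$. The next lemma follows the arguments of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for expanding systems of linear equations.

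\begin{lemma}\label{lem:localdist}
For each $S\subseteq\mc V$ with $|S|\le\kappa/4$, there is a distribution $\mu_S$ on the labelings of $S$ under which all edges of $F$ inside $S$ are active. These distributions can be chosen so that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$.
\end{lemma}

\begin{proof}
For $y\in\mb F_q^{E(F)}$, consider the linear form $f_y(a)=\sum_{e=(v,w)}y_e(a_v(e)-a_w(e))$. Let $\ends(y)$ be the set of ends of the edges in the support of $y$, and let $\dep(y)$ be the set of vertices on whose labels $f_y$ depends. Evaluations at $m/4$ or fewer distinct points are linearly independent functionals of a label. Hence a vertex that meets between $1$ and $m/4$ edges of the support lies in $\dep(y)$. If $|\ends(y)|\le\kappa$, then by Lemma~\ref{lem:power} the support has average degree at most $m/8$ on $\ends(y)$. At most half of these vertices then have degree above $m/4$, so
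\begin{equation}\label{eq:width}
|\ends(y)|\le\kappa\quad\Longrightarrow\quad|\ends(y)|\le2\,|\dep(y)|.
\end{equation}

Let $Y_S=\{y:|\ends(y)|\le\kappa/2,\ \dep(y)\subseteq S\}$. If $y,y'\in Y_S$, then $|\ends(y+y')|\le\kappa$ and $\dep(y+y')\subseteq S$, so \eqref{eq:width} gives $|\ends(y+y')|\le2|S|\le\kappa/2$. Thus $Y_S$ is a linear subspace. By \eqref{eq:width}, the map $y\mapsto f_y$ is injective on $Y_S$. The equations $f_y(a)=y^\top b$, $y\in Y_S$, therefore define a nonempty affine space of labelings of $S$. Let $\mu_S$ be the uniform distribution on it.

The unit vector of an edge inside $S$ belongs to $Y_S$, so this edge is active under $\mu_S$. The projection of the affine space onto the labels of $S'$ is cut out by those linear combinations of its equations that involve only $S'$. These are indexed by $\{y\in Y_S:\dep(y)\subseteq S'\}=Y_{S'}$. A surjective affine map between finite affine spaces preserves the uniform distribution, which proves the last claim.
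\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:small}]
We define an agreement problem with tolerance $\tau=\delta$. The agents in $\mc V$ have the labels described above. All other agents have one label and hold no register. Each edge $e=(v,w)$ of $F$ is a register, held by the vertices of a path of length at most $s$ from $v$ to $w$ in $H$. Its alphabet consists of the records
\[
(z_v,z_w,o)\in\mb F_q\times\mb F_q\times\{v,w,\text{none}\}\qquad\text{with $o\ne\text{none}$ whenever }z_v-z_w=b_e .
\]
Here $o$ names the agent that serves the edge. The polytope $\mc P_v(a_v)$ is given by two conditions. First, for each edge $e$ of $F$ at $v$, the vector $p_{v,e}$ is supported on the records with $z_v=a_v(e)$. Second,
\begin{equation}\label{eq:cap}
\sum_{e\ni v}p_{v,e}(o=v)\le 3m/8 .
\end{equation}
Registers that $v$ holds as an interior vertex of a path are unconstrained.

An agent has at most $q^{m/4}$ labels and at most $\Delta$ neighbors. It holds at most $m(\Delta+1)^s$ registers, each with at most $3q^2$ records. All local dimensions are thus bounded by a number $n$ that depends only on $\Delta$ and $\varepsilon$.

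The problem is solvable. Given a labeling, let $p_e^*(a)$ be the point mass at $(a_v(e),a_w(e),o)$, where $o$ is the end given by Lemma~\ref{lem:global} if $e$ is active, and $o=\text{none}$ otherwise. Hence $V(\delta)=0$ by Lemma~\ref{lem:agree}(a).

Suppose that a feasible $\mc I$-policy exists with $|\mc I_i|\le\gamma N=\kappa/8$ for all $i$. Let $e=(v,w)$ be active under a labeling $a$. Applying Lemma~\ref{lem:agree}(b) along the path of $e$ gives $\tv{p_{v,e}-p_{w,e}}\le s\delta=1/8$. The pointwise minimum of these two vectors therefore has mass at least $7/8$. It is supported on records with $z_v=a_v(e)$ and $z_w=a_w(e)$, and all such records have $o\in\{v,w\}$. Hence
\begin{equation}\label{eq:serve}
p_{v,e}(o=v)+p_{w,e}(o=w)\ge7/8\qquad\text{whenever $e$ is active.}
\end{equation}

The choice of agent $v$ depends only on the labels in $S_v=\mc I_v\cap\mc V$. Let $\beta_{v,e}$ be the expectation of $p_{v,e}(o=v)$ under $\mu_{S_v}$. By \eqref{eq:cap}, $\sum_{e\ni v}\beta_{v,e}\le3m/8$. For $e=(v,w)$, the set $S_v\cup S_w$ contains $v$ and $w$ and has at most $\kappa/4$ elements. Under $\mu_{S_v\cup S_w}$ the edge $e$ is active, and the marginals on $S_v$ and $S_w$ are $\mu_{S_v}$ and $\mu_{S_w}$. Any labeling of $S_v\cup S_w$ extends to the whole network, so \eqref{eq:serve} gives $\beta_{v,e}+\beta_{w,e}\ge7/8$. By Lemma~\ref{lem:power}, $F$ has at least $7m|\mc V|/16$ edges. Summing over them yields
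\[
\frac{49}{128}\,m|\mc V|\ \le\ \sum_{v\in\mc V}\sum_{e\ni v}\beta_{v,e}\ \le\ \frac{48}{128}\,m|\mc V|,
\]
a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:A}]
(i)$\Rightarrow$(ii). We use \cite[Propositions~2.1 and~3.1]{Elek}, the second of which rests on \cite{RWZ}. They show that a bounded-degree class satisfying (i) is strongly hyperfinite. This means that for every $\delta>0$ there is $r$ such that each member has a random vertex set $Y$ with two properties: every vertex lies in $Y$ with probability at most $\delta/2$, and deleting $Y$ leaves components with at most $r$ vertices. These components and the singletons of $Y$ form a random partition into clusters of $\mc I^r$. It cuts each edge with probability at most $\delta$. Hence $\sigma_r\le\delta$, and Theorem~\ref{thm:upper} applies.

(ii)$\Rightarrow$(iii). If $\Delta$ bounds the degrees, then $|\mc I_i^r|\le(\Delta+1)^r$.

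(iii)$\Rightarrow$(i). Suppose that (i) fails for some $\varepsilon$, which we may take to be at most $1$. Let $n,\delta,\gamma$ be given by Theorem~\ref{thm:small}, and let $N_0$ be given by (iii) for this $\delta$ and $n$. Some member of $\mc G$ has an $(N,\varepsilon)$-expanding subgraph with $\gamma N\ge N_0$. The instance of Theorem~\ref{thm:small} on this member contradicts (iii).
\end{proof}

\section{Summary of notation}

\noindent\textbf{Graphs:} $\mc N_i$ is the set of physical neighbors of agent $i$, $\mc I_i$ is the set of agents that it hears, and $\mc I^r$ is the $r$-hop structure (Section~\ref{sec:model}). The price of $\mc I$ is $\sigma(\mc I)$ (Section~\ref{sec:main}), and its price against affine policies is $1/\ell(\mc I)$ (Section~\ref{sec:restricted}).

\noindent\textbf{Sets:} $\mc X_{i,t}$ is the range of admissible states, $\mc K_{i,t}$ is the coupling range, and $\Omega_i(\delta)$ is the uncertainty set with margin $\delta$ (Section~\ref{sec:model}).

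\noindent\textbf{Values:} $V_{\mc I}$ is the optimal cost under $\mc I$. The values $V(\delta)$, $V^{\mathrm{aff}}(\delta)$ and $V_C(\delta)$ belong to the centralized, the affine centralized and the cluster problem with margin $\delta$.

\end{document}
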